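# BoxComm: Approximate Return Gap Minimization in Polynomial Time with Quadratic Communication Overhead under Bounded Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperative agents with partial observations need short messages that preserve the return of a fully informed policy. Clustering action values bounds the resulting return gap, but does not compare it with the smallest gap that a given number of bits allows. The best known polynomial-time method that makes this comparison treats two agents and spends $2^{O(k)}$ bits to compete with $k$ bits. This paper replaces the exponential by a square when the observations have bounded correlation. Consider one decision step given by explicit tables, with $n$ agents, bounded action values, joint action set $A$, and observations of total correlation $C$. Our randomized polynomial-time algorithm, BoxComm, finds a multi-round protocol of $k(k+C)(1+C)^3\cdot\mathrm{poly}(n,|A|,1/\epsilon)$ bits. Its return gap exceeds by at most $\epsilon$ that of any interactive $k$-bit protocol whose transcript determines the action. The guarantee extends to discounted problems in which private observations are redrawn given a common state. For persistent private states we prove a weaker guarantee, relative to the worst initial distribution. Finally, with three agents some dependence on correlation is necessary unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

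## 1 Introduction

When no agent in a team sees the whole state, good joint decisions depend on what the agents tell each other. Multi-agent reinforcement learning (MARL) usually trains these messages by gradient methods, without a guarantee on the return. Chen, Lan and Joe-Wong (2024) posed the design problem as *return gap minimization*: for a given message budget, lose as little as possible against the optimal policy with full observability. Their algorithm, RGMComm, clusters vectors of centralized action values and sends the cluster labels. Their bound is expressed through the cosine distance within the clusters. It leaves open how far the result is from the best protocol of the same length.

Bedaywi, Emmons, Haghtalab and Russell (2026) gave such a comparison for two agents and one decision. If some $k$-bit protocol earns a given return, they find in polynomial time a protocol of $2^{O(k)}/\epsilon^2$ bits that earns at most $\epsilon$ less. They also showed that reaching the exact optimum requires exponential overhead unless $\mathrm P=\mathrm{NP}$. Exponential overhead is a serious limit. With $N$ possible observations, the bound is no better than sending the whole observation once $k$ exceeds $\log\log N$. They raised the possibility that it could be avoided when observations are independent and each pair of observations has one correct action.

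In this paper we show that, for $\epsilon$-optimal protocols, it can be avoided in that case and well beyond it. For any number of agents and any joint distribution, the number of bits needed is polynomial in $k$, the total correlation of the observations, the numbers of agents and joint actions, and $1/\epsilon$. When the other parameters are bounded, it is $O(k^2)$.

The main idea is to cluster *joint* observations. We split the action-value table into clusters that no short protocol can tell apart from product distributions. No agent knows which cluster has occurred. Each one therefore imagines the observations of the others and broadcasts the label of the imagined joint observation. The agents then update their common belief and cluster again. As long as the unknown optimal protocol does noticeably better than acting on the common belief, these labels reveal information about its transcript. That transcript has only $k$ bits, so its advantage cannot last for many rounds. Correlation disturbs this count, but each disturbance consumes some of the correlation.

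Our contributions are as follows. Throughout, the model is given by explicit tables and actions are determined by the public transcript.

- For one decision step, BoxComm comes within $\epsilon$ of the best $k$-bit return gap. It runs in randomized polynomial time and uses $k(k+C)(1+C)^3\cdot\mathrm{poly}(n,|A|,1/\epsilon)$ bits (Theorem 5). To our knowledge, this is the first such guarantee with polynomial overhead against arbitrary interactive protocols.
- The same additive guarantee holds for discounted problems whose private observations are redrawn given a common state. For persistent, jointly observable states we lose a factor $1/(1-\gamma)$ against the worst-case $k$-bit gap, and the number of bits also depends on how strongly the dynamics couple the agents (Theorem 9).
- For three agents, no bound depending only on $k$ and $\epsilon$ is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Proposition 10).

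## 2 Related Work

Learned communication in MARL includes continuous and discretized messages (Foerster et al. 2016; Sukhbaatar et al. 2016) and quantized representations (Tucker et al. 2022). Chen et al. (2024) and Sun et al. (2026) bound the decision loss by a distortion of action values. Agreement protocols aggregate information under assumptions such as conditional independence (Aaronson 2005; Kong and Schoenebeck 2023). The closest work is Bedaywi et al. (2026), who coarsen each observation space once, using a weak regularity lemma. We recompute the clusters after every round.

Further, several ideas come from communication complexity. Two parties who are *given* a partition into $2^k$ rectangles can locate their cell with $O(k^2)$ bits (Aho et al. 1983). Harsha et al. (2016), following Nisan and Wigderson (1995), use large biased rectangles to build quadratic-cost protocols under product distributions. Their result is an existence theorem based on the partition bound. Ghazi et al. (2016) let a sender sample the receiver's input, which gives one-way protocols whose overhead depends on mutual information.

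Our tools also have precedents. The box finder is a version of sifting (Kelley and Meka 2023; Kelley, Lovett and Meka 2024). Splitting a table into spread pieces follows the graph decompositions of Abboud et al. (2024). Lemma 1 is a total variation form of the cut-and-paste principle (Bar-Yossef et al. 2004; Jayram 2009). That public discussion cannot increase correlation is classical (Maurer 1993). What we add is the way these tools combine to compete with an unknown protocol, which may itself be far from the full-information optimum.

## 3 Preliminaries and Problem Formulation

**Decision step.** There are $n\ge2$ agents. The joint observation $o=(o_1,\dots,o_n)$ is drawn from a distribution $\mu$ on a finite set $\Omega=\prod_j\Omega_j$, and agent $j$ sees $o_j$. A joint action $a\in A$ has value $Q(o,a)\in[-1,1]$. Both $\mu$ and $Q$ are given as full tables of rationals. We fix $\kappa\ge1$ with
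$$\sum_{a}|Q(o,a)|\le\kappa\quad\text{for all }o.$$
One can always take $\kappa=|A|$. If one action has value 1 and the others have value 0, then $\kappa=1$. In Section 6, $Q$ will be a rescaled action-value function of a sequential problem.

**Communication.** In a $k$-bit protocol the agents broadcast at most $k$ bits in total, over any number of rounds. Each bit depends on the speaker's observation, the transcript so far, and random coins. The transcript and public coins determine the next speaker and the final action. A policy of the RGMComm type, with alphabet $M$ and individual action sets $A_j$, fits this model with $k=\sum_j(\lceil\log|M|\rceil+\lceil\log|A_j|\rceil)$, by announcing its actions.

A *box* is a set $V=\prod_jV_j\subseteq\Omega$. A *$k$-box rule* is a partition of $\Omega$ into at most $2^k$ boxes, with one action per box. We write $W=W(o)$ for the box containing $o$ and $a(W)$ for its action. A $k$-bit protocol with its coins fixed is a $k$-box rule.

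**Return gap minimization.** The return of a protocol or rule is $J=\mathbb E\,Q(o,a)$, and full observability earns $J^*=\mathbb E\max_aQ(o,a)$. We compete with
$$\mathrm{Gap}_k=\min_{k\text{-bit }\Pi}\big(J^*-J(\Pi)\big).$$

**Correlation.** Logarithms and information quantities are in bits. Let $\bar\mu$ be the product of the marginals of $\mu$. The *total correlation* is
$$C(\mu)=\mathrm{KL}(\mu\|\bar\mu)=\sum_jH(o_j)-H(o).$$
For two agents it equals $I(o_1;o_2)$. We write $\mathrm{TV}$ for total variation distance and put
$$\mathrm{dep}(X;Y)=\mathrm{TV}(P_{XY},P_X\otimes P_Y).$$

## 4 Upper-Bounding the Excess Return Gap

This section gives the statements with proof sketches, followed by an example. Appendix A contains the complete proofs. Fix an integer $k\ge1$, an accuracy $\epsilon\in(0,1)$ and a number $C\ge0$. Set
$$\delta=\frac1{\lceil17n\kappa/\epsilon\rceil},\qquad d=\Big\lceil\frac{C+1}{\delta}\Big\rceil,\qquad\rho=2^{-k-3d}.$$
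Let $W[\nu]$ denote the law of $W(o)$ when $o\sim\nu$.

**Lemma 1 (Box Change Lemma).** *For product distributions $\nu,\nu'$ and any box rule $W$,*
$$\mathrm{TV}\big(W[\nu'],W[\nu]\big)\le\sum_j\mathrm{TV}\big(W[\nu'_j\otimes\nu_{-j}],W[\nu]\big).$$

Thus a rule that notices a change in all the marginals also notices a change in one of them. To use this, we split the table into pieces that behave like product distributions.

**Lemma 2 (Spread Clustering).** *Let $\nu$ be a product distribution and $f:\Omega\to[0,2^d]$. The procedure* Cluster *of Section 5 writes $f=f_0+\sum_{\ell\ge1}f_\ell$ with nonnegative terms, and gives a box $U^\ell$ for each $\ell\geq 1$. Put*
$$c_\ell=\mathbb E_\nu f_\ell,\qquad\mu^\ell=f_\ell\,\nu/c_\ell,\qquad\nu^\ell=\nu(\cdot\mid U^\ell).$$
*Then:*

*(a) $c_\ell\ge\delta2^{-L}$, where $L=O\big(n^2(k+C)(1+C)^2/\delta^5\big)$.*

*If no call to its subroutine* FindBox *misses, then for every box $V$:*

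*(b) $\mu^\ell(V)\le(1+3\delta)\,\nu^\ell(V)+\delta2^{-k}$;*

*(c) $\mathbb E_\nu[f_0\mathbf 1_V]\le2\delta\,\nu(V)+\delta2^{-k}$.*

**Proof Sketch.** Find a box on which $f$ has mean at least $\delta$. Pass to denser sub-boxes while possible, remove the resulting piece, and repeat. The mean cannot exceed $2^d$, so the boxes stay large.

We now define the messages for a belief $\mu$. Let $\nu=\bar\mu$ and $\phi=\mu/\nu$, with $\phi=0$ where $\nu=0$. For every action $a$ and sign $\sigma$, apply Lemma 2 to
$$f^{a,\sigma}(o)=\phi(o)\,\mathbf 1[\phi(o)\le2^d]\,\big(\sigma Q(o,a)\big)_+ .\tag{1}$$
Number all the resulting pieces together by $\ell\ge1$, and let $a_\ell,\sigma_\ell$ be the action and sign of piece $\ell$. Since $\sum_\ell f_\ell\le\kappa\phi$, we have $\sum_\ell c_\ell\le\kappa$. So there are at most $N=\lceil\kappa2^L/\delta\rceil$ pieces. The soft cluster assignment and the *message generation functions* are
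$$p(\ell\mid o)=\frac{f_\ell(o)}{\kappa\,\phi(o)},\qquad g_j(\ell\mid o_j)=\mathbb E_\mu\big[p(\ell\mid o)\mid o_j\big].\tag{2}$$
We round $g_j$ down to multiples of $2^{-\lceil\log(N/\delta)\rceil}$ and give the remaining probability to a null label 0. Agent $j$ privately draws $m_j\sim g_j(\cdot\mid o_j)$. It sends 0 at observations or transcripts of probability zero.

**Lemma 3 (Impact of One Round).** *Let $\mu$ be any distribution, and suppose that the clusters satisfy (b) and (c). Every $k$-box rule $W$ satisfies*
$$J(W)\le\max_a\mathbb E_\mu Q(o,a)+\kappa\sum_j\mathrm{dep}(W;m_j)+\frac{2(C(\mu)+1)}d+11n\kappa\delta,$$
*where $\mathrm{dep}(W;m_j)$ is computed with $o\sim\bar\mu$.*

**Proof Sketch.** The rule can beat every fixed action only if its output distribution changes on the clusters. By (b), a cluster may be replaced by a product distribution. Lemma 1 then attributes the change to single agents. Changing agent $j$'s marginal to that of cluster $\ell$ is the same as conditioning on $m_j=\ell$.

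Next we repeat the round. Let $T_i$ be the transcript after $i$ rounds and let $\mu^{T_i}$ be the law of $o$ given $T_i$.

**Lemma 4 (Saturation).** *Suppose that in each round every agent broadcasts a message depending on its observation, the earlier rounds, and fresh private coins. Then $\mathbb E\,C(\mu^{T_i})$ is nonincreasing in $i$.*

*Suppose also that $C(\mu)\le C$ and that there are*
$$R=\frac k{\delta^2}\Big\lceil\frac{C+1}{\delta^2}\Big\rceil$$
*rounds. For every $k$-box rule $W$ there is an $i<R$ such that*
$$\mathbb E_{T_i}\,\mathrm{dep}(W;m_j)\le5\delta\quad\text{for all }j.$$
*Here $m_j$ is the message of round $i+1$, and $\mathrm{dep}$ is computed with $o$ drawn from the product of the marginals of $\mu^{T_i}$.*

**Proof Sketch.** In some block of $k/\delta^2$ rounds, the total correlation barely drops. During that block the beliefs evolve almost as if the observations were independent. With independent observations, the chain rule limits the information revealed about $W$ to $k$ bits.

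**Theorem 5.** *Let a decision step be given with $\sum_a|Q(o,a)|\le\kappa$ and $C(\mu)\le C$. BoxComm outputs a private-coin protocol $\Pi$ with at most*
$$B=O\!\big(n^{12}(\kappa/\epsilon)^9\cdot k\,(k+C)(1+C)^3\big)\tag{3}$$
*bits. With probability at least $1-\beta$, we have $J(\Pi)\ge J(W)-\epsilon$ for every $k$-box rule $W$. In particular,*
$$J^*-J(\Pi)\le\mathrm{Gap}_k+\epsilon.$$
*The running time is polynomial in the input length and $\log(1/\beta)$. Its exponent does not depend on $n,k,\kappa,C$ or $\epsilon$.*

The return guarantee follows by applying Lemma 3 at the round supplied by Lemma 4. Building the protocol takes $2^{O(B)}$ times a polynomial. This is polynomial whenever $B$ is smaller than the cost of broadcasting all observations. Otherwise the agents simply broadcast them.

*Remark 6.* Independent observations have $C=0$, so $B=O(k^2)$ for fixed $n,\kappa,\epsilon$. If the observations are independent given a hidden state $s\in S$, then $C(\mu)\le\sum_jI(o_j;s)\le n\log|S|$. The cost is then polynomial in $\log|S|$, and the algorithm does not need to know the hidden-state model.

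*Remark 7.* Bedaywi et al. assume rewards $r\in[-1,1]$ with $\sum_a\mathbb E\,r(o,a)^2\le1$. Set $Q=r$, except that $Q(o,a)=0$ if $|r(o,a)|<\epsilon$ or $\sum_{a'}r(o,a')^2>1/\epsilon$. By Markov's inequality, this changes every return by at most $2\epsilon$, and it gives $\kappa=\epsilon^{-2}$. In their model with independent observations, Theorem 5 therefore improves $2^{O(k)}/\epsilon^2$ to $k^2\,\mathrm{poly}(1/\epsilon)$, for any number of actions.

**An illustrative example.** Agent 1 sees a uniform string $x\in\{0,1\}^K$, and agent 2 sees an independent uniform index $u$. The team earns 1 for the action $x_u$. Any single round of simultaneous labels needs $\Omega(K)$ bits to earn $2/3$, however the observations are clustered (Kremer et al. 1999).

One clustering that satisfies (b) and (c) consists of the $2K$ boxes $\{x:x_v=b\}\times\{v\}$, labelled $(v,b)$. In the first round, agent 2 imagines a string and reports $(u,b')$ for a random bit $b'$. This makes $u$ public. In the second round, agent 1 reports $(u,x_u)$. The return gap is zero after $O(\log K)$ bits.

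## 5 BoxComm Design: Clustering Joint Observations

It remains to find dense boxes without enumerating subsets of observations. Put
$$\eta=\frac\delta n,\qquad h=\Big\lceil\frac1\eta\ln\frac2{\rho\eta}\Big\rceil,\qquad\xi=\frac{\rho\eta}4\,2^{-2d(h+1)}.$$

**Finding a box.** One trial of FindBox$(\nu,f,\alpha)$ does the following for $j=1,\dots,n$.

1. Draw $y^1,\dots,y^h$ independently from $\nu_{-j}$, conditioned on the first $j-1$ coordinates lying in $U_1\times\dots\times U_{j-1}$.
2. Draw $u$ uniformly from $(0,1]$ and set $U_j=\{x\in\Omega_j:\prod_{i=1}^h2^{-d}f(x,y^i)\ge u\}$. Abort if $\nu_j(U_j)=0$.

The trial *succeeds* if $U=\prod_jU_j$ has $\nu(U)\ge\xi^n$ and $\mathbb E_\nu[f\mid U]\ge(1-\delta)\alpha$. FindBox repeats the trial and returns the box from a successful one, if there is any. It *misses* if it returns nothing although some box $V$ has $\nu(V)\ge\rho$ and $\mathbb E_\nu[f\mid V]\ge\alpha$.

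**Lemma 8.** *Let $\nu$ be a product distribution, $0\le f\le2^d$ and $\alpha\ge\delta$. If such a box $V$ exists, each trial succeeds with probability at least $(\rho^h\xi)^n$.*

**Forming clusters.** Cluster$(\nu,f)$ starts with $f_0=f$ and repeats these steps.

1. Call FindBox$(\nu,f_0,2\delta)$. Stop if it returns nothing. Otherwise let $U$ be its output.
2. While FindBox$\big(\nu(\cdot\mid U),\,f_0,\,(1+3\delta)\mathbb E_\nu[f_0\mid U]\big)$ returns a box $U'$, replace $U$ by $U\cap U'$.
3. Create a piece $f_\ell=f_0\mathbf 1_U$ with $U^\ell=U$, and subtract it from $f_0$.

**The BoxComm protocol.** Let $B=nR\lceil\log(N+1)\rceil$.

1. If $B\ge\sum_j\lceil\log|\Omega_j|\rceil$, broadcast all observations and take an optimal action.
2. Otherwise run $R$ rounds. At transcript $T$, cluster the functions (1) for the belief $\mu^T$ and broadcast labels according to (2).
3. At the final transcript, take an action maximizing $\mathbb E_{\mu^T}Q(o,a)$.

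The clusters are computed in advance for every transcript, so the output is an explicit protocol tree.

## 6 Sequential Decisions and the Role of Correlation

Consider a Dec-POMDP whose joint observation is a Markov state, that is, a Dec-MDP (Bernstein et al. 2002). Rewards lie in $[0,1]$, the discount factor is $\gamma<1$, and $\Gamma=1/(1-\gamma)$. The return is $J(\pi)=(1-\gamma)\mathbb E\sum_t\gamma^tr_t$.

A *$k$-bit policy* broadcasts $k$ bits per step. Speakers may use their whole private histories, and the public history determines the actions. Let $\mathrm{Gap}_k(b)$ be the infimum of $J(\pi^*)-J(\pi)$ over such policies when the initial distribution is $b$. Here $\pi^*$ is optimal under full observability.

**Theorem 9.** *Let the model be given by explicit tables, with initial distribution $\mu$. Put $\epsilon'=\epsilon/(3\Gamma)$, and let $B(C)$ be the bound (3) with $\kappa=|A|$ and accuracy $\epsilon'$.*

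*(a) Suppose all agents see a common state $c$, and private observations $o\sim\mu_c$ are drawn afresh at each step, with $C(\mu_c)\le C$. The reward and the law of the next common state depend arbitrarily on $(c,o,a)$. A randomized algorithm, polynomial in the input length and $\Gamma$, finds with probability at least $0.99$ a $B(C)$-bit policy $\hat\pi$ with*
$$J(\pi^*)-J(\hat\pi)\le\mathrm{Gap}_k(\mu)+\epsilon.$$

*(b) Suppose the state is $o$ and the agents interact through a variable $z\in Z$:*
$$P(o'\mid o,a)=\sum_zP(z\mid o,a)\prod_jP_j(o'_j\mid o_j,a,z).$$
*Let $C=\big(C(\mu)+(n+1)\Gamma\log|Z|\big)/\epsilon'$. There is a $B(C)$-bit policy $\hat\pi$ with shared randomness, computable at step $t$ in time polynomial in the input length and $t$, such that*
$$J(\pi^*)-J(\hat\pi)\le\Gamma\sup_b\mathrm{Gap}_k(b)+\epsilon.$$
*If $\mu$ is a product distribution and $|Z|=1$, then $C=0$ and the supremum is needed only over product distributions.*

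The last case includes the transition-independent problems of Becker et al. (2004).

For two agents, Bedaywi et al. obtain a bound that does not depend on correlation. The next result, a short consequence of Håstad (2001), rules this out for three.

**Proposition 10.** *Fix any constant $B$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm finds, with probability at least $2/3$ for every decision step with three agents, two actions and $\kappa=1$, a $B$-bit protocol with return gap at most $\mathrm{Gap}_3+1/4$.*

## 7 Conclusion

For a decision step with bounded correlation and bounded $n,\kappa,1/\epsilon$, repeated clustering of the action-value table finds an $\epsilon$-competitive protocol in polynomial time, at quadratic cost in bits. The polynomial factors in (3) are large, so the result concerns growth rates, and we report no experiments. We have not shown that the square is necessary. We also leave open whether $\kappa$ can be replaced by $\log|A|$, and whether the guarantee of Theorem 9(a) holds for persistent private states.

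## Appendix A: Theoretical Content

### A.1 Notation and Proof Outline

A subscript $j$ on a distribution denotes a marginal. A superscript denotes a cluster or conditioning on a transcript. The parameters satisfy
$$\delta\le1/34,\qquad n,\kappa\le1/\delta\le d,\qquad2^{-d}\le\delta/2.$$
We use Pinsker's inequality in the form $\mathrm{TV}\le\sqrt{\mathrm{KL}}$.

Lemma 8 gives Lemma 2. Lemmas 1 and 2 give Lemma 3. Lemmas 3 and 4 give Theorem 5.

### A.2 Proof of Lemma 1

For a cell $V$ of the partition with $\nu(V)>0$, put $r_j(V)=\nu'_j(V_j)/\nu_j(V_j)$. Since $\mathrm{TV}(p,q)=\sum(q-p)_+$, summing over these cells gives
$$\mathrm{TV}(W[\nu'],W[\nu])=\sum_V\nu(V)\Big(1-\prod_jr_j(V)\Big)_+,$$
$$\mathrm{TV}(W[\nu'_j\otimes\nu_{-j}],W[\nu])=\sum_V\nu(V)\big(1-r_j(V)\big)_+ .$$
For nonnegative numbers,
$$\Big(1-\prod_jr_j\Big)_+\le1-\prod_j\min(r_j,1)\le\sum_j(1-r_j)_+.\qquad\blacksquare$$

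### A.3 Proof of Lemma 8

Let $\alpha_j=(1-\eta)^j\alpha$. For $j\le n$ we have $\alpha_j\ge(1-\delta)\alpha\ge2^{-d}$. Call stage $j$ *good* if $\nu_i(U_i)\ge\xi$ for all $i\le j$ and $f$ has mean at least $\alpha_j$ on
$$U_1\times\dots\times U_j\times V_{j+1}\times\dots\times V_n.$$
Stage 0 is good, and the trial succeeds if stage $n$ is good. We show that a good stage $j-1$ is followed by a good stage $j$ with probability at least $\rho^h\xi$.

Let $Y=\prod_{i<j}U_i\times\prod_{i>j}V_i$. Each sample lies in $Y$ with probability $\prod_{i>j}\nu_i(V_i)\ge\rho$. Condition on all $h$ samples lying in $Y$. They are then independent with law $\nu_{-j}(\cdot\mid Y)$.

Put $F(x)=\mathbb E[f(x,y)\mid y\in Y]$. Then $\Pr[x\in U_j]=(2^{-d}F(x))^h$. Define
$$X=2^{-d}\,\mathbb E_{x\sim\nu_j}\big[\mathbf 1_{U_j}(x)\,(F(x)-\alpha_j)\big],\qquad\text{so that }X\le\nu_j(U_j)\le1.$$

The function $z\mapsto z^h(z-\alpha_j)_+$ is convex and nondecreasing for $z\ge0$. The mean of $F$ on $V_j$ is at least $\alpha_{j-1}$, and $\nu_j(V_j)\ge\rho$. By Jensen's inequality,
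$$\mathbb E\big[F^h(F-\alpha_j)_+\big]\ge\rho\eta\,\alpha_{j-1}^{h+1}.$$
On the other hand,
$$F^h(\alpha_j-F)_+\le\alpha_j^{h+1}\le e^{-\eta h}\alpha_{j-1}^{h+1}\le\tfrac12\rho\eta\,\alpha_{j-1}^{h+1}.$$
Hence
$$\mathbb EX=2^{-d(h+1)}\,\mathbb E\big[F^h(F-\alpha_j)\big]\ge\tfrac12\rho\eta\,(2^{-d}\alpha_{j-1})^{h+1}\ge2\xi.$$
As $X\le1$, it follows that $\Pr[X\ge\xi]\ge\xi$. When $X\ge\xi$, we have $\nu_j(U_j)\ge\xi$ and the mean of $F$ on $U_j$ exceeds $\alpha_j$. So stage $j$ is good. $\blacksquare$

### A.4 Proof of Lemma 2

Step 1 of Cluster gives a box of measure at least $\xi^n$ and mean at least $2\delta(1-\delta)\ge\delta$. Each replacement in Step 2 multiplies the mean by at least $(1+3\delta)(1-\delta)\ge1+\delta$, and multiplies the measure by at least $\xi^n$.

The mean stays in $[2^{-d},2^d]$ and $\log(1+\delta)\ge\delta$, so there are at most $2d/\delta$ replacements. Therefore $\nu(U^\ell)\ge2^{-L}$ and $c_\ell\ge\delta2^{-L}$, with
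$$L=n(1+2d/\delta)\log(1/\xi).$$
We have $d=O((1+C)/\delta)$, $h=O(n(k+C)/\delta^2)$ and $\log(1/\xi)=O(dh)$. These give (a). Each piece removes mass at least $\delta2^{-L}$, so the procedure terminates.

For (b), suppose first that $\nu^\ell(V)\ge\rho$. The last call in Step 2 returned nothing and did not miss. So the mean of $f_\ell$ on $V\cap U^\ell$ is at most $1+3\delta$ times its mean on $U^\ell$. This says that $\mu^\ell(V)\le(1+3\delta)\nu^\ell(V)$. If instead $\nu^\ell(V)<\rho$, then $\mu^\ell(V)\le\rho2^d/\delta\le\delta2^{-k}$.

For (c), the last call in Step 1 shows that $f_0$ has mean at most $2\delta$ on every box of measure at least $\rho$. A smaller box contributes at most $\rho2^d\le\delta2^{-k}$. $\blacksquare$

### A.5 Proof of Lemma 3

Let $\nu=\bar\mu$ and $q(a)=\Pr_\nu[a(W)=a]$. Since $\sum_aq(a)\mathbb E_\mu Q(o,a)\le\max_a\mathbb E_\mu Q(o,a)$, it suffices to bound
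$$D=\sum_a\mathbb E_\nu\Big[\phi(o)Q(o,a)\big(\mathbf 1[a(W)=a]-q(a)\big)\Big].$$
By (1),
$$\phi\,Q(\cdot,a)=\phi\,\mathbf 1[\phi>2^d]\,Q(\cdot,a)+\big(f_0^{a,+}-f_0^{a,-}\big)+\sum_{\ell:\,a_\ell=a}\sigma_\ell f_\ell .$$
We bound the contributions of these three terms to $D$.

*Step 1: Large density.* The first term contributes at most $2\mu(\phi>2^d)$. Because $z\log(1/z)\le1$ on $[0,1]$, we have $\mathbb E_\mu(\log\phi)_+\le C(\mu)+1$. Markov's inequality gives $\mu(\phi>2^d)\le(C(\mu)+1)/d$.

*Step 2: Remainders.* After dropping nonpositive terms, the second term contributes at most
$$\sum_V\mathbb E_\nu\big[f_0^{a(V),+}\mathbf 1_V\big]+\sum_aq(a)\,\mathbb E_\nu f_0^{a,-}\le3\delta+3\delta.$$
Here $V$ ranges over the at most $2^k$ cells of the rule, and we used (c).

*Step 3: Clusters.* Piece $\ell$ contributes
$$\sigma_\ell c_\ell\big(\Pr\nolimits_{\mu^\ell}[a(W)=a_\ell]-q(a_\ell)\big)\le c_\ell\,\mathrm{TV}(W[\mu^\ell],W[\nu]).$$
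Summing (b) over cells gives $\mathrm{TV}(W[\mu^\ell],W[\nu^\ell])\le4\delta$. Applying (b) to boxes of the form $V_j\times\Omega_{-j}$ gives $\mathrm{TV}(\mu^\ell_j,\nu^\ell_j)\le4\delta$. The distribution $\nu^\ell$ is a product, so Lemma 1 and the triangle inequality yield
$$\mathrm{TV}(W[\mu^\ell],W[\nu])\le4(n+1)\delta+\sum_j\mathrm{TV}\big(W[\mu^\ell_j\otimes\nu_{-j}],W[\nu]\big).$$

*Step 4: Messages.* Let $\tilde m_j$ be drawn from (2) before rounding. Since $\nu_j=\mu_j$,
$$\Pr\nolimits_\nu[o_j=x,\ \tilde m_j=\ell]=\sum_{o:\,o_j=x}\mu(o)\,p(\ell\mid o)=\frac{c_\ell}\kappa\,\mu^\ell_j(x).$$
So under $\nu$, the label $\ell$ has probability $c_\ell/\kappa$, and conditioning on it gives $o$ the law $\mu^\ell_j\otimes\nu_{-j}$. Hence
$$\sum_{\ell\ge1}c_\ell\,\mathrm{TV}\big(W[\mu^\ell_j\otimes\nu_{-j}],W[\nu]\big)\le\kappa\,\mathrm{dep}(W;\tilde m_j)\le\kappa\,\mathrm{dep}(W;m_j)+2\kappa\delta.$$
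The last inequality holds because rounding moves at most $\delta$ of probability.

Using $\sum_\ell c_\ell\le\kappa$, the error terms of Steps 2–4 total at most
$$6\delta+4(n+1)\kappa\delta+2n\kappa\delta\le11n\kappa\delta.\qquad\blacksquare$$

### A.6 Proof of Lemma 4

Write $C_i=\mathbb E\,C(\mu^{T_i})$. Fix $s\le i$ and consider three laws of $(T_i,o)$.

- $\mathbb P$ is the true law.
- $\mathbb D_i$ draws $T_i$ from the true law, and then draws $o$ from the product of the marginals of $\mu^{T_i}$.
- $\mathbb S$ draws $(T_s,o)$ from $\mathbb D_s$, and then runs the later rounds on this $o$.

*Step 1: An identity.* By definition, $\mathrm{KL}(\mathbb P\|\mathbb D_i)=C_i$. The laws $\mathbb P$ and $\mathbb S$ use the same message functions after round $s$, so $\mathrm{KL}(\mathbb P\|\mathbb S)=C_s$.

The probability of a transcript given $o$ is a product of one factor per agent. So under $\mathbb S$ the coordinates of $o$ are independent given $T_i$, and
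$$\log\frac{\mathbb D_i(T_i,o)}{\mathbb S(T_i,o)}=\log\frac{\mathbb P(T_i)}{\mathbb S(T_i)}+\sum_j\log\frac{\mathbb P(o_j\mid T_i)}{\mathbb S(o_j\mid T_i)}.$$
Each term depends on only one pair $(T_i,o_j)$, whose law is the same under $\mathbb P$ and $\mathbb D_i$. Each term is finite on the support of that law, because $\mathbb P\ll\mathbb S$. Taking expectations gives
$$C_s-C_i=\mathbb E_{\mathbb P}\log\frac{\mathbb D_i}{\mathbb S}=\mathrm{KL}(\mathbb D_i\|\mathbb S)\ge0.\tag{4}$$
This proves that $C_i$ is nonincreasing.

*Step 2: Choosing a round.* Divide the $R$ rounds into $\lceil(C+1)/\delta^2\rceil$ blocks of length $k/\delta^2$. Since $C_0\le C$, the drop of $C_i$ across some block is at most $\delta^2$. Let $s$ be the start of that block. By (4) and Pinsker's inequality,
$$\mathrm{TV}(\mathbb D_i,\mathbb S)\le\delta\qquad\text{for }s\le i<s+k/\delta^2.$$
Let $m$ be the vector of messages in round $i+1$. Under $\mathbb S$, the chain rule gives $\sum_iI(W;m\mid T_i)\le H(W)\le k$. Choose $i$ in the block with $I_{\mathbb S}(W;m\mid T_i)\le\delta^2$.

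*Step 3: Transferring the bound.* Fix $j$. Let $p$ and $q$ be the laws of $(T,W,M)=(T_i,W,m_j)$ under $\mathbb D_i$ and $\mathbb S$, respectively. Both arise from $(T_i,o)$ through the same channel, so $\mathrm{TV}(p,q)\le\delta$. Define $q_{M|T}$ arbitrarily where $q_T=0$, and consider the chain of laws
$$p,\qquad q,\qquad q_{TW}\,q_{M|T},\qquad p_{TW}\,q_{M|T},\qquad p_{TW}\,p_{M|T}.$$
The first and third distances in this chain are at most $\mathrm{TV}(p,q)\le\delta$. The second is at most $\delta$ by Pinsker's inequality. The fourth equals
$$\mathrm{TV}(p_T\,q_{M|T},\,p_{TM})\le\mathrm{TV}(p_T,q_T)+\mathrm{TV}(q_{TM},p_{TM})\le2\delta.$$
The distance between the two ends is $\mathbb E_{T_i}\mathrm{dep}(W;m_j)$, which is therefore at most $5\delta$. $\blacksquare$

### A.7 Proof of Theorem 5

*Length.* A label has $O(L)$ bits, and $R=O(k(1+C)/\delta^4)$. Hence
$$B=O(nRL)=O\big(n^3k(k+C)(1+C)^3/\delta^9\big),$$
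which is (3). If BoxComm broadcasts the observations, it uses at most $B$ bits and earns $J^*$. So assume that
$$B<\sum_j\lceil\log|\Omega_j|\rceil\le2\log|\Omega|.$$

*Running time.* There are $2^{O(B)}$ transcripts. Each requires $O(|A|+Nd/\delta)$ calls to FindBox, and $Nd/\delta=2^{O(B)}$. In Lemma 8,
$$\log\frac1{(\rho^h\xi)^n}=O\big(nh(k+d)\big)=O\big(n^2(k+C)^2/\delta^3\big)=O(B),$$
because $k+C\le k(1+C)$. Thus $2^{O(B)}\log(2|A|/\beta)$ trials per call make the probability of any miss at most $\beta/2$. Finally, $2^{O(B)}=|\Omega|^{O(1)}$ with an absolute exponent.

All numbers have polynomial length. Indeed, by the rounding in (2), the unnormalized weight of $o$ at any transcript is $\mu(o)$ times a dyadic rational of $O(nRL)=O(B)$ bits. The random draws can be implemented with fair coins at total statistical error $\beta/2$.

*Return.* Fix an output tree for which no call missed, and let $W$ be any $k$-box rule. Take the round $i$ from Lemma 4. Apply Lemma 3 to each belief $\mu^{T_i}$ and average over $T_i$. The left side averages to $J(W)$. Since $C_i\le C$ and $(C+1)/d\le\delta$,
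$$J(W)\le\mathbb E_{T_i}\max_a\mathbb E[Q(o,a)\mid T_i]+5n\kappa\delta+2\delta+11n\kappa\delta.$$
Further rounds cannot lower the value of the best action given the transcript, so the first term is at most $J(\Pi)$. The remaining terms total at most $17n\kappa\delta\le\epsilon$. Every randomized $k$-bit protocol is a mixture of $k$-box rules, which gives the bound in terms of $\mathrm{Gap}_k$. $\blacksquare$

### A.8 Proof of Theorem 9

**Part (a).** Define
$$(\mathcal TV)(c)=\max_{k\text{-bit }\Pi}\mathbb E\big[r(c,o,a)+\gamma V(c')\big].$$
Given the entire past, including private observations and coins, one step of a $k$-bit policy is a $k$-bit protocol on a fresh $o\sim\mu_c$. By induction, its expected discounted reward over $\tau$ steps is at most $(\mathcal T^\tau0)(c)$. Take $\tau=\lceil\Gamma\ln(3/\epsilon)\rceil$.

Set $\hat V_0=0$. For $i=1,\dots,\tau$ and each $c$, apply Theorem 5 with accuracy $\epsilon'$ to
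$$Q(o,a)=\Gamma^{-1}\big(r(c,o,a)+\gamma\,\mathbb E[\hat V_{i-1}(c')\mid c,o,a]\big)\in[0,1].$$
Let $\hat V_i(c)$ be $\Gamma$ times the return of the resulting protocol, rounded down to a multiple of $\Gamma\epsilon'$. Choose $\beta$ so that all calls succeed with probability at least $0.99$.

On that event, $\hat V_i\ge\mathcal T\hat V_{i-1}-2\Gamma\epsilon'$. The operator $\mathcal T$ is monotone, and $\mathcal T(V-x)=\mathcal TV-\gamma x$ for constants $x$. Therefore $\hat V_\tau\ge\mathcal T^\tau0-2\Gamma^2\epsilon'$.

Let $\hat\pi$ use the protocols of index $\tau-t$ at step $t<\tau$, and a fixed action afterwards. Its expected discounted reward is at least $\hat V_\tau$. Multiplying by $1-\gamma$, every $k$-bit policy $\pi$ satisfies
$$J(\pi)-J(\hat\pi)\le2\Gamma\epsilon'+\gamma^\tau\le\epsilon.$$

**Part (b).** Compute the centralized values $V^*$ and $Q^*$ by linear programming, and put $\Delta(o,a)=V^*(o)-Q^*(o,a)\in[0,\Gamma]$. Telescoping the Bellman equation gives the performance difference identity (Kakade and Langford 2002), valid for every policy:
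$$J(\pi^*)-J(\pi)=(1-\gamma)\sum_t\gamma^t\,\mathbb E\,\Delta(o_t,a_t).\tag{5}$$
Keeping only the term $t=0$ shows that, for every distribution $b$,
$$\min_{k\text{-bit }\Pi}\mathbb E_b\,\Delta(o,a)\le\Gamma\,\mathrm{Gap}_k(b).\tag{6}$$

Let $b_t$ be the law of $o_t$ given the public history, including past shared coins. At step $t$, all agents run BoxComm on $(b_t,Q^*/\Gamma)$ with fresh shared coins, parameter $C$, accuracy $\epsilon'$ and $\beta=\epsilon'$. The bounds on its time and length hold even if $C(b_t)>C$. The unnormalized belief gains polynomially many digits per step, so step $t$ takes time polynomial in the input length and $t$.

By Lemma 4, communication does not increase the expected total correlation. Given the public history, and hence the action, a transition satisfies
$$C(o')\le C(o'\mid z)+nH(z)\le C(o\mid z)+nH(z)\le C(o)+(n+1)H(z).$$
Here $C(\cdot\mid z)$ is the average total correlation given $z$. The outer inequalities follow from the entropy formula for $C$. The middle one is data processing, since the coordinates evolve independently given $z$. Thus
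$$\mathbb E\,C(b_t)\le C(\mu)+t(n+1)\log|Z|.$$
Markov's inequality gives $(1-\gamma)\sum_t\gamma^t\Pr[C(b_t)>C]\le\epsilon'$. When $C=0$, every $b_t$ is a product distribution and this probability is zero.

If $C(b_t)\le C$ and BoxComm succeeds, then (6) bounds the conditional mean of $\Delta(o_t,a_t)$ by $\Gamma\,\mathrm{Gap}_k(b_t)+\Gamma\epsilon'$. Otherwise that mean is at most $\Gamma$. Substituting in (5) gives
$$J(\pi^*)-J(\hat\pi)\le\Gamma\sup_b\mathrm{Gap}_k(b)+3\Gamma\epsilon',$$
where the supremum is needed only over beliefs that can occur. $\blacksquare$

### A.9 Proof of Proposition 10

Håstad (2001) proved the following for every fixed $\theta>0$. Given linear equations over $\mathbb F_2$, each in exactly three distinct variables, it is NP-hard to distinguish whether some assignment satisfies at least a $1-\theta$ fraction, or every assignment satisfies at most a $1/2+\theta$ fraction. Take $\theta=2^{-B}/100$.

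Draw a random equation, with right-hand side $b$, and give the names of its three variables to the three agents in random order. Put $Q(o,a)=\Pr[b=a\mid o]$, so that $\kappa=1$. In the first case, each agent announces the value of its variable under the good assignment, and the action is their sum. This 3-bit protocol earns at least $1-\theta$.

In the second case, consider the symmetric trilinear form
$$\Lambda(f_1,f_2,f_3)=\mathbb E\big[(-1)^bf_1(o_1)f_2(o_2)f_3(o_3)\big].$$
Applying the assumption to an assignment and its complement gives $|\Lambda(f,f,f)|\le2\theta$ for every $\pm1$-valued $f$. The three variables are distinct, so multilinearity extends this to $[-1,1]$-valued $f$.

Let $f_1,f_2,f_3$ be $[-1,1]$-valued, and put $F=\sum_je_jf_j$ with independent random signs $e_j$. Then
$$6\Lambda(f_1,f_2,f_3)=\mathbb E\big[e_1e_2e_3\,\Lambda(F,F,F)\big].$$
Since $|F|\le3$, we get $|\Lambda(f_1,f_2,f_3)|\le9\theta$. Apply this to the indicator of each box of a $B$-bit protocol with its coins fixed. Its return is at most $\frac12+\frac92\,2^B\theta<0.55$.

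An algorithm as in the statement would output a protocol of return at least $0.74$ in the first case. Evaluating the return of its output would distinguish the two cases. $\blacksquare$
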